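# A Short Proof that Random Walks on a Random DFA Converge Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Chen's algorithm for learning a random deterministic finite automaton (DFA) rests on their theorem that, with high probability, the random walk on the automaton converges polynomially fast in χ-square distance. We give a short, self-contained proof of this theorem. Two union bounds show that any two states can be led to a common state by two short strings of equal length, and a coupling turns this into convergence. The proof needs no eigenvalues and no prior result on connectivity, aperiodicity or diameter. For $n$ states and $s$ symbols it gives the original bound with its constant $C$ equal to 1, for every fixed $s\ge2$ and more generally for $2\le s\le n$. We also derive the error bound of the learning algorithm directly, under the original full-rank assumption.

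**Keywords:** Deterministic finite automaton · Random DFA · Random walks · Coupling · Statistical queries

## 1 Introduction

Learning a finite automaton from examples is one of the oldest problems in computational learning theory. Because it is hard in the worst case under cryptographic assumptions [13], one is led to study automata with random transitions. Angluin and Chen [3] gave a statistical query algorithm that, under a rank assumption, reconstructs the recurrent part of such an automaton from uniform strings labeled with their final states. A uniform string drives a random walk on the states, and their main theorem says that this walk approaches its stationary distribution in polynomial time.

Their argument draws on four earlier results: Grusho's theorem on the closed strongly connected component [11], Balle's theorem that this component is aperiodic [4], the diameter bound of Trakhtenbrot and Barzdin [16], and Chung's convergence theorem for directed Laplacians [8]. They combine these with an eigenvalue estimate. Chung's theorem concerns the lazy walk, so a passage to the ordinary walk is needed as well.

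Later work obtained sharper information by longer arguments. Bordenave, Caputo and Salez [6] proved cutoff in total variation at logarithmic time for a class of sparse chains that includes walks on random out-regular digraphs. Addario-Berry, Balle and Perarnau [1] determined the asymptotics of the diameter and of the smallest positive stationary probability. For two symbols, Cheng [7, Appendix B.1.2] derives logarithmic mixing from moment estimates for a chain on pairs of states. We do not improve on these rates. Our contribution is an elementary proof of the theorem of [3] that uses none of the results above.

The proof exploits the room in the statement. The trivial, exponentially small lower bound on the positive stationary probabilities is good enough, so the diameter is not needed. What remains is to bring any two states together in about $0.9\log_s n$ steps. For this it suffices to explore a vanishing fraction of the automaton, in the forward direction only.

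The individual tools are classical. Proving expansion by a union bound goes back at least to Pinsker [14]. Growing two neighborhoods until an edge must join them is the method of Bollobás and Fernandez de la Vega [5]. It is applied to random DFAs in [1], with one forward and one backward search. Deducing convergence from overlapping rows of a stochastic matrix is the method of Markov, Doeblin, Dobrushin [10] and Hajnal [12]. The number of steps needed for an overlap is the scrambling index of Akelbek and Kirkland [2]. Cooper and Frieze [9] also bound the mixing time by comparing rows, on denser random digraphs. Quattropani and Sau [15] study the meeting of independent walks on a random DFA, taking fast mixing as an input.

## 2 Preliminaries

Consider a DFA with state set $Q$, alphabet $\Sigma$ and transition function $\delta:Q\times\Sigma\to Q$, extended to strings in the usual way. Put $n=|Q|$ and $s=|\Sigma|\ge2$. In a *random DFA* the $ns$ values $\delta(q,\sigma)$ are independent and uniform on $Q$. The start state and the accepting states may be arbitrary. Asymptotic statements refer to $n\to\infty$ unless stated otherwise, and $\log$ is the natural logarithm.

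Each transition is a directed edge from $q$ to $\delta(q,\sigma)$. For $S\subseteq Q$, the *ball* $B_i(S)$ is the set of states reachable from $S$ in at most $i$ steps, with $B_0(S)=S$ and $B_{-1}(S)=\emptyset$. The *layer* $L_i(S)=B_i(S)\setminus B_{i-1}(S)$ consists of the states at distance exactly $i$ from $S$. We write $B_i(u)$ and $L_i(u)$ when $S=\{u\}$.

Two states $u,v$ *meet in $\ell$ steps* if $\delta(u,x)=\delta(v,y)$ for some $x,y\in\Sigma^\ell$. The strings may differ, but both must have length exactly $\ell$.

The *random walk* on a DFA reads independent uniform symbols. Its transition matrix is $P(u,v)=|\{\sigma:\delta(u,\sigma)=v\}|/s$. Like every finite Markov chain, it has a stationary distribution $\phi=\phi P$. When $\phi$ is unique, let $\tilde V=\{v:\phi(v)>0\}$ and define

$$
\Delta_{TV}(t)=\frac12\max_{u\in Q}\|P^t(u,\cdot)-\phi\|_1,
\qquad
\Delta_{\chi^2}(t)=\max_{u\in Q}\Bigg(\sum_{v\in\tilde V}\frac{(P^t(u,v)-\phi(v))^2}{\phi(v)}\Bigg)^{1/2}.
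$$

The last sum runs over $\tilde V$ because its terms are undefined elsewhere. This set is the closed strongly connected component on which the analysis of [3] takes place. We allow the walk to start at any state, and $\Delta_{TV}$ also accounts for the probability that it is still outside $\tilde V$.

## 3 Random Walks on a Random DFA

This section proves the convergence theorem in the following form.

**Theorem 1.** *Let $s\ge2$ be fixed or, more generally, let $2\le s\le n$. With probability $1-o(1)$, the walk on a random DFA has a unique stationary distribution and satisfies $\Delta_{\chi^2}(t)\le e^{-k}$ and $2\Delta_{TV}(t)\le e^{-k}$ for all $k\ge0$ and all integers*

$$t\ \ge\ 4sn^2(\log n+k)\log_s n .$$

The threshold in [3, Theorem 1] is $2C(C+1)sn^{1+C}(\log n+k)\log_s n$, where $C\ge1$ is the constant in the diameter bound of [16] and tends to 1 as $s$ grows. Theorem 1 is that statement with $C=1$, and so implies it for every $C\ge1$.

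The proof has three parts: small sets expand, expansion makes all pairs of states meet, and meeting gives convergence. We use the parameters

$$\ell=\lceil0.9\log_s n\rceil,\qquad m=8n^{0.9},\qquad g=4s/5,$$

and take $n$ large enough that $m<n$. Since $s\ge2>(5/4)^3$, we have $g\ge3/2$ and $g\ge s^{2/3}$. Therefore

$$s^{\ell-1}<n^{0.9}\qquad\text{and}\qquad\min\{g^\ell,m\}\ge n^{0.6}.\tag{1}$$

**Lemma 1.** *With probability $1-o(1)$, every $S\subseteq Q$ satisfies $|B_1(S)|\ge\min\{g|S|,m\}$.*

*Proof.* Suppose $S$ fails, and let $T=B_1(S)$ and $r=|T|$. Then $S\subseteq T$, $1\le r<m$, and all $s|S|>5r/4$ transitions out of $S$ end in $T$. For a given $r$ there are at most $\binom nr2^r\le(2en/r)^r$ choices of $T$ and $S$. The probability of a failure is thus at most

$$\sum_{1\le r<m}\Big(\frac{2en}{r}\Big)^r\Big(\frac rn\Big)^{5r/4}\le\sum_{r\ge1}\Big(2e\,(m/n)^{1/4}\Big)^r=o(1).\qquad\square$$

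To control the exact lengths of paths, we pass from balls to layers.

**Lemma 2.** *If the conclusion of Lemma 1 holds, then $|L_i(S)|\ge\frac13\min\{g^i,m\}$ whenever $1\le|S|\le2$ and $0\le i\le\ell$.*

*Proof.* The case $i=0$ is clear, so let $i\ge1$. Iterating Lemma 1 gives $|B_i(S)|\ge\min\{g^i,m\}$. By (1),

$$|B_{i-1}(S)|\le2(1+s+\dots+s^{\ell-1})\le4s^{\ell-1}<m/2 .$$

Lemma 1 applied to $B_{i-1}(S)$ therefore gives $|B_i(S)|\ge\frac32|B_{i-1}(S)|$. Hence at least a third of $B_i(S)$ lies in $L_i(S)$. $\square$

The next step is a birthday argument.

**Lemma 3.** *With probability $1-o(1)$, every two states meet in $\ell$ steps.*

*Proof.* For distinct states $u,v$ put

$$X_{uv}=L_{\ell-1}(u)\setminus B_{\ell-1}(v),\qquad Y_v=L_\ell(v).$$

An edge from $X_{uv}$ to $Y_v$ makes $u$ and $v$ meet in $\ell$ steps. Call the ordered pair $(u,v)$ *bad* if there is no such edge although $s|X_{uv}||Y_v|\ge n^{1.2}/18$.

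Fix $(u,v)$, and use breadth-first search to reveal the transitions out of $B_{\ell-2}(u)$ and out of $B_{\ell-1}(v)$. This determines $X_{uv}$ and $Y_v$. The set $X_{uv}$ is disjoint from both balls, so given the outcome of the search, its $s|X_{uv}|$ outgoing transitions are still independent and uniform. They all miss $Y_v$ with probability

$$(1-|Y_v|/n)^{s|X_{uv}|}\le\exp\big(-s|X_{uv}||Y_v|/n\big).$$

So the probability that some pair is bad is at most $n^2\exp(-n^{0.2}/18)=o(1)$.

Now take any DFA that has no bad pair and satisfies the conclusion of Lemma 1, and let $u\ne v$. If $L_{\ell-1}(u)$ and $L_{\ell-1}(v)$ share a state, one more step from that state shows that $u$ and $v$ meet in $\ell$ steps. Otherwise

$$L_{\ell-1}(\{u,v\})=X_{uv}\cup X_{vu},$$

and by symmetry we may assume $|X_{uv}|\ge|X_{vu}|$. Lemma 2, the inequality $s\ge g$ and (1) give

$$s|X_{uv}|\ge\frac s6\min\{g^{\ell-1},m\}\ge\frac{n^{0.6}}6,\qquad|Y_v|\ge\frac{n^{0.6}}3 .$$

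As $(u,v)$ is not bad, there is an edge from $X_{uv}$ to $Y_v$. $\square$

The rest is a standard coupling, in which the automaton is fixed.

**Lemma 4.** *Suppose a DFA has at most $n$ states and $s\ge2$ symbols, and every two of its states meet in $\ell$ steps. Then its walk has a unique stationary distribution, and for all $t\ge0$,*

$$\max\{\Delta_{\chi^2}(t),\,2\Delta_{TV}(t)\}\le s^n\exp\big(-\lfloor t/\ell\rfloor/s^\ell\big).$$

*Proof.* Let $\phi$ be any stationary distribution. Start one walk at a state $u$ and another at a state drawn from $\phi$, and run them in blocks of $\ell$ steps. At the start of a block, choose $x,y\in\Sigma^\ell$ that lead the first and the second walk, respectively, to a common state. Take $x=y$ if the walks are already together. The first walk reads a fresh uniform string from $\Sigma^\ell$. The second reads the image of that string under the permutation of $\Sigma^\ell$ that swaps $x$ and $y$.

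Each walk reads a uniform string whatever the past, so each is a random walk on the DFA. Every block brings them together with conditional probability at least $s^{-\ell}$, and they then stay together. Consequently

$$\|P^t(u,\cdot)-\phi\|_1\le2\Pr[\text{the walks differ at time }t]\le2\exp\big(-\lfloor t/\ell\rfloor/s^\ell\big).\tag{2}$$

In particular $\phi=\lim_tP^t(u,\cdot)$ for every $u$. So $\phi$ is unique, and each $v\in\tilde V$ is reachable from every state.

Choose $w$ with $\phi(w)\ge1/n$. For $v\in\tilde V$, a shortest path from $w$ to $v$ has some length $j\le n-1$. Since $n\le s^{n-1}$,

$$\phi(v)\ge\phi(w)P^j(w,v)\ge s^{1-n}/n\ge s^{2-2n}.$$

Together with $\|\cdot\|_2\le\|\cdot\|_1$, this gives $\Delta_{\chi^2}(t)\le s^{n-1}\cdot2\Delta_{TV}(t)$. Both bounds now follow from (2) and $2\le s$. $\square$

*Proof of Theorem 1.* By Lemma 3, the hypothesis of Lemma 4 holds with probability $1-o(1)$. We have $s^\ell\le sn$ by (1), and $\ell\le2\log_s n$ because $s\le n$. For $t$ as in the theorem, $t/\ell\ge2sn^2(\log n+k)$, and so $\lfloor t/\ell\rfloor\ge sn^2(\log n+k)$. Hence

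$$\lfloor t/\ell\rfloor/s^\ell\ \ge\ n(\log n+k)\ \ge\ n\log s+k,$$

and the bound in Lemma 4 is at most $e^{-k}$. $\square$

The same proof covers minimized automata, which are the subject of [3, Corollary 1].

**Corollary 1.** *For $2\le s\le n$, with probability $1-o(1)$ the conclusion of Theorem 1 also holds for the random DFA after minimization, for every choice of start state and accepting states. Here $n$ is the number of states before minimization.*

*Proof.* The states of the minimal DFA are equivalence classes of reachable states, so there are at most $n$ of them. Strings that lead two states to a common state lead their classes to a common class. Thus Lemma 4 applies with the same $\ell$. $\square$

## 4 Reconstructing a Random DFA

The proof of the main theorem is complete. We now recall how the algorithm of [3] uses it, and show that the algorithm's error bound also has a short proof.

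Fix a length $d$, which is $\Theta(\log_s n)$ in [3]. For a string $y$, let $p_y$ be the distribution of $\delta(q,y)$ when $q$ is drawn from $\phi$. It is supported on the closed set $\tilde V$. Let $P_A$ be the matrix with rows $p_y$ for $y\in\Sigma^d$ and columns indexed by $\tilde V$. Given $\sigma\in\Sigma$ and $i\in\tilde V$, let $z$ be the indicator vector of $\{q\in\tilde V:\delta(q,\sigma)=i\}$, and put $b(y)=p_{y\sigma}(i)$. Then $P_Az=b$.

The learner asks the statistical query oracle for the probability of each final state, conditioned on each suffix of length $d$ or $d+1$, with tolerance $\tau/2$, where $0<\tau\le1$. Suppose the length of the examples exceeds the threshold of Theorem 1 for $k=\log(2/\tau)$ by at least $d+1$. The distribution of the state just before the suffix is then within $\tau/2$ of $\phi$ in $L_1$. So the answers give estimates $\hat P_A$ and $\hat b$ with entrywise error at most $\tau$. The learner computes the least squares solution $\hat z$ of $\hat P_A\hat z=\hat b$.

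Write $M^\dagger$ for the pseudoinverse of a matrix $M$, and $\|M\|_\infty$ for its largest absolute row sum. The following is [3, Corollary 2].

**Corollary 2.** *Let $2\le s\le n$ and fix $\varepsilon>0$. With probability $1-o(1)$, if $P_A$ has full column rank, then for all $\sigma$ and $i$,*

$$\|z-\hat z\|_\infty\le\frac{(1+\varepsilon)\log ns}{\log\log ns}\,\|P_A^\dagger\|_\infty\,\tau+O(\tau^2)\qquad\text{as }\tau\to0 .$$

*The implied constant may depend on the automaton, $d$ and $\varepsilon$.*

*Proof.* Let $D=(1+\varepsilon)\log ns/\log\log ns$ and $j=\lfloor D\rfloor$. As in [3], we bound in-degrees by a union bound. The probability that some state has at least $j$ preimages under some symbol is at most $ns\binom njn^{-j}\le ns/j!$. This is $o(1)$, because $\log j!=(1+\varepsilon+o(1))\log ns$. We may therefore assume that $1+\|z\|_1\le D$ for all $\sigma$ and $i$.

The map $M\mapsto M^\dagger=(M^\top M)^{-1}M^\top$ is smooth on the open set of matrices of full column rank. So for small $\tau$, the matrix $\hat P_A$ has full column rank and $\hat P_A^\dagger=P_A^\dagger+O(\tau)$. The claim follows from

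$$\hat z-z=\hat P_A^\dagger(\hat b-\hat P_Az),\qquad\|\hat b-\hat P_Az\|_\infty\le(1+\|z\|_1)\tau\le D\tau.\qquad\square$$

Once the error is below $1/2$, rounding $\hat z$ recovers $z$. Under the rank assumption, the same queries also identify $\tilde V$. Indeed, $P_A^\dagger P_A=I$ implies that every column of $P_A$ has an entry of size at least $1/\|P_A^\dagger\|_\infty$. If $\tau<1/(2\|P_A^\dagger\|_\infty)$, a state $q$ therefore lies in $\tilde V$ exactly when the estimate of $p_y(q)$ exceeds $\tau$ for some $y\in\Sigma^d$.

## 5 Discussion

The convergence theorem needs only one property of a random DFA, namely that every two states meet in $\lceil0.9\log_s n\rceil$ steps. This property gives uniqueness of the stationary distribution and a rate of convergence at once. It rules out periodicity because the two strings have the same length, so no lazy walk is introduced.

We chose the exponents for easy arithmetic. The failure probability obtained in Theorem 1 is $O(n^{-1/40})$, uniformly in $s$, and we have not tried to optimize it. The coupling uses just one pair of strings per block, which is why it gives a polynomial mixing time and not the logarithmic one of [6]. Our argument says nothing about the rank of $P_A$ or the size of $\|P_A^\dagger\|_\infty$. As in [3], the first remains an assumption of the learning guarantee and the second a parameter.
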